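# Covert Learning of Polynomials: How to Hide Any Membership Query

Claude

*Autonomous unpublished manuscript*

## Abstract

In covert learning (Canetti and Karchmer, TCC 2021), a learner makes membership queries in full view of an intermediary, who must gain nothing beyond random examples. Covert learners have so far been built one problem at a time. We give a general compiler. Assuming hardness of decisional NTRU with a subexponential modulus, we show:

- *Every* polynomial-time membership query algorithm, adaptive or not, can be made covert and verifiable when the concept is an efficiently computable integer polynomial of polynomial degree and coefficient length. The compiled queries are indistinguishable from independent samples of a prescribed distribution, which needs only $O(\log n)$ bits of noise per coordinate.
- With polynomially many bits of noise per coordinate, every class of such polynomials that is learnable with queries is covertly, verifiably and *agnostically* learnable. The concept may then be any efficiently computable function.

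We also prove, unconditionally, that no such compiler exists for polynomials over finite fields, or when the answers carry relative noise $2^{-n}$.

## 1 Introduction

**A motivating scenario.** A chemist, Carol, uses a remote simulator that predicts the yield of a reaction from $n$ dosages. The prediction is a high-degree polynomial with far too many terms to fit from past data. Carol knows an algorithm that would extract the few interactions she cares about. It needs conspicuous experiments, with most dosages set to zero and the rest in arithmetic progression.

All requests pass through an operator, Dave, who logs them and may alter the results. From his log he could repeat Carol's computation and see which ingredients she suspects. Carol would like three guarantees:

- *Learning*: she runs her own algorithm and obtains its usual output.
- *Privacy*: the log looks like routine traffic, whatever her algorithm is.
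- *Verifiability*: Dave cannot make her accept a wrong output.

Canetti and Karchmer [CK21] formalized these goals, and asked for which hypothesis classes and under which assumptions they can be met. The known answers concern linear functions, juntas, and classes governed by a few large Fourier coefficients. Anand et al. [ACKM25] observe that the model has seen few new algorithms.

We ask whether there is a rich family of concepts on which *every* query algorithm can be made covert. Some restriction is needed, since routine traffic never finds a secret stored at a single input. We show that polynomials over the integers are such a family.

### 1.1 Our Contributions

#### 1.1.1 The Setting

Inputs are integer vectors drawn from a distribution $\mu$, and labels are integers. We require $\mu$ to be *smooth*. For example, it may be any samplable distribution plus independent uniform noise from $\{0,\dots,B-1\}$ in each coordinate.

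Our learners have *pseudorandom queries*: no efficient party that answers them can tell them from independent samples of $\mu$. This gives both the concept-hiding and the hypothesis-hiding guarantees of [CK21].

#### 1.1.2 Overview of Results

Let $\mathcal P$ be the set of integer polynomials in $n$ variables whose degree and coefficient length are bounded by given polynomials in $n$.

**Theorem 1.1** (Informal version of Theorems 2.5 and 3.3). *Assume NTRU, and let $\mu$ be smooth for a suitable $B=\mathrm{poly}(n)$. Every polynomial-time membership query algorithm can be compiled into one that has pseudorandom queries and produces the same output on every $f\in\mathcal P$. Given private random examples, the compiled algorithm is also verifiable.*

The overhead does not depend on the number of terms or the circuit size of $f$. The next theorem removes the assumption that the concept is a polynomial.

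**Theorem 1.2** (Informal version of Theorem 3.4). *Assume NTRU, and let $\mu$ be smooth for a suitable $B=2^{\mathrm{poly}(n)}$. Every class $\mathcal H\subseteq\mathcal P$ that is learnable with membership queries in the realizable case is covertly and verifiably learnable to error $\mathrm{opt}+\epsilon$, for every efficiently computable concept.*

Two standard query learners illustrate the scope.

- Sparse polynomials are learnable with queries [BT88].
- So are read-once oblivious algebraic branching programs with a known variable order [BBB+00, KS06]. These include low-rank tensors of any order and the multilinear extensions of automata and decision trees. They also include all one-hidden-layer networks with integer weights and polynomial activations, with no genericity condition.

Both classes are therefore covertly learnable in polynomial time. We know of no polynomial-time algorithm that learns the second from random examples.

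Our learners need exact integer labels, so they do not subsume the known results for Boolean labels. For a general compiler, both the integers and the exactness matter.

**Theorem 1.3** (Informal version of Corollary 4.3). *The analogue of Theorem 1.1 is false over every finite field. It is also false over the integers if the oracle adds noise of relative size $2^{-n}$.*

#### 1.1.3 Algorithmic Ideas

**The oracle as a homomorphic evaluator.** In some encryption schemes, ciphertexts are ring elements and the homomorphic operations are the ring operations. An oracle for an integer polynomial then performs homomorphic evaluation without being designed to. The task is to present the ciphertexts to it as ordinary, independent inputs.

**From ciphertexts to ordinary inputs.** An NTRU ciphertext is a single pseudorandom ring element. We switch it to a modulus for which the ring splits into rings $\mathbb Z_{N_i}$. The components are jointly pseudorandom, and the polynomial acts on each separately. We plant each component in the low-order part of a sample from $\mu$. Many small components give Theorem 1.1. A single large component gives an evaluator that makes just one query.

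**Agnostic learning.** The one-query evaluator succeeds, at *every* target point, about as often as the concept agrees with the polynomial on a *random* point. List decoding along lines turns this weak evaluator into an exact membership oracle.

### 1.2 Real World Applications

**Outsourced experiments.** Carol may choose her algorithm and her features in secret. Dave learns only a bound on her running time, together with examples of the kind he sees anyway.

**Model extraction.** Defenses that monitor queries [Kar23] cannot protect an exactly evaluated polynomial model under smooth traffic: whatever can be extracted with chosen queries can be extracted undetected.

In the setting of Theorem 1.2, occasional wrong answers do not help either. Suppose that on honest traffic an efficient stateful server answers a majority of every $J$ consecutive queries exactly. This property is efficiently testable, so it also holds for our queries. A majority vote over $J$ one-query evaluations then recovers any desired value. Section 4 shows that perturbing *every* answer does defeat general compilers.

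### 1.3 Related Work

#### 1.3.1 Covert Learning and Cryptographic Sensing

Ishai et al. [IKOS19] learn linear functions over the integers and over large moduli while hiding them from an eavesdropper. This is the closest precedent for our problem. Canetti and Karchmer [CK21] treat noisy parities, Fourier coefficients and decision trees under LPN. We use their definitions and their method of test rounds.

Holmgren and Jawale [HJ23] learn Fourier-sparse functions using non-colluding servers. Ghazi, Manurangsi and Steinke [GMS27] study stateful defenses, and give an undetectable attack on parities. To our knowledge, no earlier work compiles arbitrary query algorithms for nonlinear concepts against a single intermediary.

#### 1.3.2 Algebraic Homomorphic Encryption

The closest technique is that of Lin, Mook and Wichs [LMW23]. They obtain doubly efficient private information retrieval by evaluating a polynomial on algebraic ciphertexts, through lookups modulo small primes. Their lookups need only hide the index. Ours must look like independent samples of a given distribution, and the polynomial is not ours to preprocess.

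Our encryption is a variant of the multikey NTRU scheme of [LTV12]. Modulus switching comes from [BV11]. The modulus $b-X$ has been used for plaintexts, for example in [CLPX18].

#### 1.3.3 Other Related Models

Instance hiding [AFK89] conceals a query from an oracle. Beaver and Feigenbaum [BF90] achieve it for degree $D$ with $D+1$ non-colluding oracles, and our evaluator is a computational single-oracle counterpart. Our use of a reference point in list decoding follows [STV01]. The rank test of Section 4 is in the spirit of [CS03].

## 2 Covert Learning of Polynomials

### 2.1 Preliminaries

The number of variables $n$ is also the security parameter, and is taken sufficiently large. The parameters $D\ge1$, $L$ and $1/\epsilon$, and the length of labels, are polynomially bounded in $n$. *Efficient* means computable by polynomial-size circuits. We ignore the negligible error of sampling uniform integers and primes with fair coins.

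**Definition 2.1.** *$\mathcal P=\mathcal P(n,D,L)$ is the set of $f\in\mathbb Z[X_1,\dots,X_n]$ of total degree at most $D$ whose coefficients have absolute values summing to at most $2^L$.*

**Definition 2.2.** *A box is a product of $n$ integer intervals. A distribution $\mu$ is $(B,\eta)$-smooth if it is given by a p.p.t. sampler that draws a box and then a uniform point in it, and if with probability at least $1-\eta$ every side of the box contains at least $B$ integers.*

For $\lambda$ a power of two, let $R=\mathbb Z[X]/(X^\lambda+1)$. This ring is an integral domain. Write $\|a\|$ for the sum of the absolute values of the coefficients of $a$. Then $\|aa'\|\le\|a\|\|a'\|$, also for rational coefficients.

**Definition 2.3** (NTRU assumption). *There are a constant $\alpha>0$, a bound $\beta=\mathrm{poly}(\lambda)$, polynomial-time computable moduli $2^{\lambda^\alpha}\le q\le 2^\lambda$, and a p.p.t. sampler of pairs $(e,s)\in R^2$ with the following properties. We have $\|e\|,\|s\|\le\beta$, the element $s$ is invertible modulo $q$, and $es^{-1}\bmod q$ is computationally indistinguishable from uniform in $R/qR$.*

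This is the decisional NTRU problem [HPS98] in the regime used by [LTV12]. The attacks of [ABD16, KF17] become polynomial when $\log q$ is about $\sqrt\lambda$, and take subexponential time for $\log q=\lambda^\alpha$ with $\alpha<1/2$. Any fixed $\alpha>0$ suffices for us.

We use two published facts.

- **Primes in progressions** (quantitative Linnik theorem, [IK04, Chapter 18]). There is a constant $C$ such that, for every $k\ge2$, at least $k$ primes $p\le k^C$ satisfy $p\equiv1\pmod k$.
- **List decoding** [Sud97, GS99]. Given values at $J$ distinct points of $\mathbb F_t$, at most $J$ univariate polynomials of degree at most $D$ agree with $2\sqrt{DJ}$ or more of them. They can be listed in randomized time $\mathrm{poly}(J,\log t)$.

### 2.2 Definition of Pseudorandom Queries

**Definition 2.4.** *An algorithm that makes exactly $m$ queries has $\mu$-pseudorandom queries if the following holds for every input. No efficient stateful party, which knows the input and answers the queries as it likes, distinguishes the algorithm from a source of $m$ independent samples of $\mu$.*

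Privacy in [CK21] asks for a simulator that reproduces the transcript from random examples, without knowing the hypothesis class. For an efficient concept, Definition 2.4 implies this: the simulator outputs its examples.

### 2.3 A Warm-Up: One Hidden Modulus

The mechanism is easiest to see with the integer scheme of [DGHV10]. To learn $f(u)\bmod t$, pick a large secret $p$ and query $x_j=u_j+tr_j+pk_j$, with $r_j$ small and $k_j$ huge. Then $f(x)\equiv f(u+tr)\pmod p$. If $|f(u+tr)|<p/2$, reducing modulo $p$ and then modulo $t$ gives the answer.

These queries are necessarily long. Replacing $\mathbb Z$ by $R$ will let us cut a ciphertext into many short queries.

### 2.4 The Construction

**Theorem 2.5.** *Under the NTRU assumption, there is $B_0=\mathrm{poly}(n,D,L)$ such that the following holds for every $(B_0,1/4)$-smooth $\mu$. For every p.p.t. algorithm $\mathcal A$ with adaptive queries in $\mathbb Z^n$, there is a p.p.t. algorithm $\mathcal A^*$ satisfying:*

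- *Completeness. For every $f\in\mathcal P$, every input and every choice of coins for $\mathcal A$, the algorithm $\mathcal A^*$ with oracle $f$ returns the output of $\mathcal A^f$, except with negligible probability.*
- *Privacy. $\mathcal A^*$ has $\mu$-pseudorandom queries.*

**Overview.** We build a procedure $\mathsf{Eval}$ that computes $f(u)$ modulo a prime. It needs pseudorandom masks modulo an element of our choice, and a way to plant residues in samples of $\mu$. Put $\rho=3\beta\lambda$.

**Lemma 2.6** (Masks). *Let $M\in R$ satisfy $\|M\|\le q$, and let $N\in MR$ be a positive integer of polynomial length. One can sample $c\in R/MR$ and a nonzero $s\in R$ in polynomial time so that*

$$sc\equiv r\pmod M\quad\text{for some } r\in R,\qquad \|s\|,\|r\|\le\rho .$$

*Under the NTRU assumption, $c$ is indistinguishable from uniform in $R/MR$.*

*Proof.* Sample $(e,s)$, and let $a\in R$ represent $es^{-1}\bmod q$. Thus $sa=e+qk$ for some $k\in R$. Draw $\xi\in R$ with coefficients uniform in $\{0,\dots,N-1\}$. Set $a'=Na+\xi$ and

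$$c=\psi(a')=\left\lfloor \frac{Ma'}{qN}\right\rfloor ,$$

rounding each coefficient down. Write $c=Ma'/(qN)-\zeta$, where $\|\zeta\|\le\lambda$. The element $r=sc-Mk$ lies in $R$ and equals

$$\frac Mq\Big(e+\frac{s\xi}N\Big)-s\zeta .$$

Hence $\|r\|\le\beta+2\beta\lambda\le\rho$.

The mask $c$ is computed from $a$ alone, so it remains to show that a uniform $a$ gives a uniform $c$. In that case $a'$ is uniform in $R/qNR$. Adding $qNv$ to $a'$ adds $Mv$ to $\psi(a')$, so $\psi$ induces a map $R/qNR\to R/MR$. Moreover $qN/M\in R$, and adding $(qN/M)v$ to $a'$ adds $v$ to $\psi(a')$. All fibers of the map therefore have the same size. ∎

**Lemma 2.7** (Planting). *Let $\mu$ be $(B,\eta)$-smooth. There is a p.p.t. procedure $\mathsf{Plant}$ that takes a modulus $p$, a vector $v\in\mathbb Z_p^n$ and a count $\kappa$, and outputs $\kappa$ points such that:*

1. *Except with probability $(\eta+np/B)^\kappa$, one point, known to the caller, is congruent to $v$ modulo $p$.*
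2. *If $v$ is uniform, the points are independent samples of $\mu$.*

*Proof.* Draw $\kappa$ independent samples of $\mu$ together with their boxes. Cut each side of each box into blocks of $p$ consecutive integers, leaving fewer than $p$ over. Call a point *movable* if all its coordinates lie in blocks, and call the product of these blocks its *cell*. A point fails to be movable with probability at most $\eta+np/B$.

Replace the first movable point by the unique point of its cell that is congruent to $v$. Conditioned on the boxes, on its cell and on all the other points, the replaced point was uniform in its cell. For uniform $v$, so is its replacement. ∎

**Parameters.** Set

$$\tau=n^2D,\qquad \Lambda=L+D(2\tau+1)+\tau .$$

Let $\lambda$ be the least power of two with $\lambda^\alpha\ge3\Lambda$. Then $n\le\lambda\le\mathrm{poly}(n)$, $q\ge2^{3\Lambda}$ and $\rho\le2^n$.

We use one of two choices of $(M,N)$. Each comes with a ring isomorphism

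$$\varphi=(\varphi_1,\dots,\varphi_K):R/MR\to\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_K},$$

computable in polynomial time in both directions.

- **Short inputs.** Multiply the primes $p\equiv1\pmod{2\lambda}$ in increasing order until the product $Q$ exceeds $2^{\Lambda+1}$. Each prime used is at most $(2\lambda)^C$, so $Q\le q$. Take $M=N=Q$. Modulo each such prime, $X^\lambda+1$ has $\lambda$ distinct roots, and $\varphi$ evaluates at all of them. Take $\kappa=n$ and $B_0=4n(2\lambda)^C$, and let $\mu$ be $(B_0,1/4)$-smooth.
- **Long inputs.** Let $b=2^{\Lambda+2}$, $M=b-X$ and $N=b^\lambda+1$. Then $\|M\|\le q$, and $M$ divides $N=b^\lambda-X^\lambda$. Here $K=1$, $N_1=N$, and $\varphi$ evaluates at $b$. Take $\kappa=1$ and $B_1=2^nN$, and let $\mu$ be $(B_1,\eta)$-smooth with $\eta$ negligible.

In both cases planting fails with negligible probability.

In both cases, also, any $F\in R$ with $\|F\|\le2^\Lambda$ can be recovered from $F\bmod M$. For short inputs, take centered residues modulo $Q$. For long inputs, $|F(b)|<N/2$, so the centered residue modulo $N$ is $F(b)$. Its balanced base-$b$ digits are the coefficients of $F$.

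Call a prime $t$ *admissible* if $2^\tau<t<2^{2\tau}$ and $t\nmid N$. Any polynomial number of distinct admissible primes can be found by random sampling.

> **Algorithm 1:** $\mathsf{Eval}(t,u)$, for $t$ admissible and $u\in\{0,\dots,t-1\}^n$
>
> 1. Draw independent masks $(c_j,s_j)$ for $j\in[n]$. Set $x_j=u_j+tc_j\in R/MR$.
> 2. For each $i\in[K]$, run $\mathsf{Plant}$ with modulus $N_i$ on $(\varphi_i(x_1),\dots,\varphi_i(x_n))$. Query all $\kappa$ points. Let $y_i$ be the answer at the planted point, reduced modulo $N_i$.
> 3. Let $W=(s_1\cdots s_n)^D$. Recover $F$ with $\|F\|\le2^\Lambda$ and $F\equiv W\varphi^{-1}(y_1,\dots,y_K)\pmod M$.
> 4. Choose a coefficient $W_l$ of $W$ that is nonzero modulo $t$. Output $F_l/W_l\bmod t$.
>
> If planting or recovery fails, still make all $K\kappa$ queries, and output $0$.

**Proposition 2.8.** *Let $f\in\mathcal P$. If planting succeeds and the answers at the planted points agree with $f$, then $\mathsf{Eval}(t,u)=f(u)\bmod t$.*

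*Proof.* Write $s_jc_j\equiv r_j\pmod M$ as in Lemma 2.6, and put $w_j=s_ju_j+tr_j$. Then $\|w_j\|\le2t\rho$, and

$$w_j\equiv s_jx_j\pmod M,\qquad w_j\equiv s_ju_j\pmod t .$$

For $f=\sum_\nu a_\nu\prod_jX_j^{\nu_j}$, define

$$F^*=\sum_\nu a_\nu\prod_{j=1}^n w_j^{\nu_j}s_j^{D-\nu_j}\in R .$$

The two congruences give $F^*\equiv Wf(x)\pmod M$ and $F^*\equiv Wf(u)\pmod t$. Also,

$$\|F^*\|\le2^L(2t)^D\rho^{nD}\le2^\Lambda .$$

Since $f$ has integer coefficients and $\varphi_i$ is a ring homomorphism, $y_i=\varphi_i(f(x))$. Step 3 therefore recovers $F^*$.

Finally, $W\ne0$ because $R$ is a domain, and $\|W\|\le\rho^{nD}\le2^\tau<t$. So some coefficient of $W$ is nonzero modulo $t$, and Step 4 returns $f(u)\bmod t$. ∎

**Proposition 2.9.** *Suppose a p.p.t. algorithm uses its oracle only through calls to $\mathsf{Eval}$ and through fresh samples of $\mu$, on a fixed schedule. The arguments of the calls may be chosen adaptively. Under the NTRU assumption, the algorithm has $\mu$-pseudorandom queries.*

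*Proof.* Consider one call in which $c_1,\dots,c_n$ are truly uniform. The prime $t$ is a unit modulo $M$, since it is coprime to $N\in MR$. Hence $x$ is uniform, and its $K$ component vectors are independent and uniform. By Lemma 2.7, the queries of the call are independent samples of $\mu$, whatever $(t,u)$ is.

Let hybrid $i$ run the algorithm through its $i$th call and send independent samples of $\mu$ afterwards. Hybrid $0$ is the ideal source, and the last hybrid is the real algorithm.

To compare hybrids $i-1$ and $i$, a reduction runs the algorithm up to call $i$, using its own masks for the earlier calls. It uses $n$ challenge masks in call $i$, and then sends samples of $\mu$. It never needs to decode call $i$. Genuine masks give hybrid $i$, and uniform masks give hybrid $i-1$. These are indistinguishable by Lemma 2.6, applied once per coordinate. ∎

*Proof of Theorem 2.5.* Use the parameters for short inputs. Let $\ell$ bound the running time of $\mathcal A$, and enforce this bound with a clock. Every query $u$ then satisfies $|f(u)|\le2^{L+D\ell}$.

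The algorithm $\mathcal A^*$ picks $L+D\ell+1$ distinct admissible primes. It answers a query $u$ by calling $\mathsf{Eval}(t,u\bmod t)$ for each of them and applying the Chinese remainder theorem. It pads the execution to exactly $\ell$ simulated queries.

Completeness follows from Proposition 2.8 and a union bound over planting failures. Privacy follows from Proposition 2.9. ∎

#### 2.4.1 Discussion

**Fixed-point inputs.** Suppose the oracle reads a query $z$ as the real vector $z/2^w$. All the moduli $N_i$ are odd, so we may plant $2^wv$ in place of $v$ and reduce the rational answers modulo $N_i$. Both propositions continue to hold.

**The compiler is unconditionally stronger than random examples.** Take $D=\lfloor\sqrt n\rfloor$ and $L=n$. Fix distinct $D$-element sets $T_1,\dots,T_k\subseteq[n]$, with $k$ any polynomial, and let

$$f=\sum_{i\le k}a_i\prod_{j\in T_i}X_j$$

for uniform bits $a_i$. One query, at the indicator vector of $T_i$, returns $a_i$. The compiler thus reads any chosen $a_i$ at a cost independent of $k$.

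In contrast, $m$ random examples with labels of length $\ell$ carry at most $m\ell$ bits of information about $(a_1,\dots,a_k)$. When $k\gg m\ell$, they predict a typical $a_i$ with vanishing advantage.

This example is also a single-server private information retrieval protocol, which implies oblivious transfer [DMO00]. So an assumption of public-key strength is unavoidable in Theorem 2.5.

## 3 Covert Verifiable Learning

### 3.1 Definition of Covert Verifiable Learning

Let the concept be an efficient function $g:\mathbb Z^n\to\mathbb Z$. The learner holds a private set $\mathcal S$ of random examples $(x,g(x))$ with $x\sim\mu$. An efficient intermediary sees each query and may change its answer.

**Definition 3.1** (Following [CK21]). *A learner is covert and verifiable if it satisfies:*

- *Completeness. With an honest intermediary, its output is correct except with negligible probability.*
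- *Soundness. With any efficient intermediary, the probability of an output that is neither correct nor "reject" is negligible.*
- *Privacy. A simulator, given $\mathcal S$ and an independent set of examples but not the hypothesis class, produces a view for the intermediary. The real and simulated views are indistinguishable even to a distinguisher that is given $\mathcal S$.*

This is the intermediate model of [CK21], with one change. We bound the unconditional probability of accepting a wrong output, as in [GRSY21], whereas [CK21] conditions on acceptance.

### 3.2 Making the Compiler Verifiable

We use the test rounds of [CK21]. Let $\mathcal B$ be an algorithm that makes $m$ queries and has $\mu$-pseudorandom queries.

> **Algorithm 2:** $\mathsf{Test}(\mathcal B)$
>
> 1. For each of $n$ rounds, flip a private coin. On heads, run $\mathcal B$ with fresh coins (a *learning round*). On tails, query the inputs of $m$ unused examples from $\mathcal S$ (a *test round*).
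> 2. After the last round, reject if some test answer was wrong or if there was no learning round. Otherwise return the outputs of all learning rounds.

**Lemma 3.2.** *$\mathsf{Test}(\mathcal B)$ satisfies privacy, and rejects an honest intermediary with probability $2^{-n}$. For every efficient intermediary, except with negligible probability, either it rejects or some learning round received only true answers.*

*Proof.* Replace the learning rounds, one at a time, by independent samples of $\mu$. By Definition 2.4, the joint distribution of the view, the round coins and $\mathcal S$ changes indistinguishably. A simulator can run the resulting experiment, using its second set of examples for the learning rounds. This proves privacy.

In that experiment the intermediary's view is independent of the round coins. The bad event requires that it tamper with exactly the learning rounds, which has probability $2^{-n}$. The event is efficiently testable from the view, the coins and $g$. It therefore has negligible probability in the real experiment too.

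An honest intermediary is rejected only when all $n$ coins are tails. ∎

**Theorem 3.3.** *In the setting of Theorem 2.5, every p.p.t. $\mathcal A$ has a covert and verifiable version for efficient concepts $f\in\mathcal P$. Here the correct output is that of $\mathcal A^f$ on coins chosen by the learner.*

*Proof.* Choose the coins of $\mathcal A$ once, and treat them as part of the input of $\mathcal A^*$. Run $\mathsf{Test}(\mathcal A^*)$. If all returned outputs agree, output their common value, and otherwise reject.

Except with negligible probability, the coins of every learning round would give the correct output under true answers. The three guarantees now follow from Lemma 3.2. ∎

### 3.3 Agnostic Learning of Arbitrary Concepts

#### 3.3.1 Our Task

Define the loss $\mathcal L_g(h)=\Pr_{x\sim\mu}[h(x)\ne g(x)]$. Let $\mathcal C$ be a collection of classes $\mathcal H\subseteq\mathcal P$ of efficient polynomials.

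Call $\mathcal C$ *query-learnable* if there is a p.p.t. algorithm $\mathcal A$ with the following property. Given $\mathcal H\in\mathcal C$, an accuracy $\epsilon$ and membership queries to any $f\in\mathcal H$, it outputs with probability at least $2/3$ a circuit $h$ with $\mathcal L_f(h)\le\epsilon$. Nothing is required of $\mathcal A$ on other concepts.

**Theorem 3.4.** *Under the NTRU assumption, there is $B_1=2^{\mathrm{poly}(n,D,L)}$ such that the following holds for every $(B_1,\eta)$-smooth $\mu$ with $\eta$ negligible. Every query-learnable $\mathcal C$ has a polynomial-time covert and verifiable learner for all efficient concepts $g$. On input $(\mathcal H,\epsilon)$, a correct output is a circuit $h$ with*

$$\mathcal L_g(h)\le\min_{f\in\mathcal H}\mathcal L_g(f)+\epsilon .$$

#### 3.3.2 The Construction

**Overview.** We use the parameters for long inputs, so that $\mathsf{Eval}$ makes a single query. To find $f(u)$, we evaluate along a line through $u$ and list decode. One point at which the value of $f$ is known selects the right member of the list. Set $J=\lceil16nD/\epsilon^2\rceil$.

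> **Algorithm 3:** $\mathsf{Decode}(t,u;z,y)$, for a reference point $z$ with claimed value $y$
>
> 1. Draw $a_0\in\mathbb F_t\setminus\{0\}$ uniformly, and set $d=(z-u)/a_0\in\mathbb F_t^n$.
> 2. For $a=1,\dots,J$, compute $y_a=\mathsf{Eval}(t,u+ad)$.
> 3. List the polynomials $P$ of degree at most $D$ with $P(a)=y_a$ for at least $\epsilon J/2$ values of $a$.
> 4. Output $P(0)$ for a listed $P$ with $P(a_0)=y\bmod t$. If there is none, output $0$.

Step 3 runs in polynomial time, because $\epsilon J/2\ge2\sqrt{DJ}$ and $J<t$.

**Proposition 3.5.** *Let $f\in\mathcal P$ and $g$ be efficient, with $\Pr_\mu[f=g]\ge\epsilon$. Fix an admissible $t$ and $u\in\mathbb F_t^n$. For $z\sim\mu$, the procedure $\mathsf{Decode}(t,u;z,f(z))$ with oracle $g$ returns $f(u)\bmod t$, except with negligible probability.*

*Proof.* For each fixed $v$, the query of $\mathsf{Eval}(t,v)$ is indistinguishable from a sample of $\mu$. Agreement of $f$ and $g$ is efficiently testable, so they agree at this query with probability at least $\epsilon-\mathrm{negl}(n)$. The bound is uniform in $(t,v)$, since distinguishers are non-uniform. By Proposition 2.8, the call returns $f(v)\bmod t$ with probability at least $3\epsilon/4$.

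Given $d$, the $J$ calls are independent. By a Chernoff bound, the list contains $P^*(a)=f(u+ad)$ except with probability $e^{-\Omega(n)}$.

By Lemma 2.7 with modulus $t$ and $\kappa=1$, the vector $z\bmod t$ is within distance $\eta+nt/B_1$ of uniform. This is negligible, so we may treat it as uniform. Then $d$ is independent of $a_0$, and hence so are $P^*$ and the list. The probability that some listed $P\ne P^*$ agrees with $P^*$ at $a_0$ is at most $JD/(t-1)$.

Since $P^*(a_0)=f(z)\bmod t$, outside these events Step 4 returns $P^*(0)=f(u)\bmod t$. ∎

> **Algorithm 4:** $\mathsf{List}(\mathcal H,\epsilon)$
>
> Repeat the following trial $\lceil2n/\epsilon\rceil$ times, and return all resulting hypotheses.
>
> 1. Query a fresh $z\sim\mu$, and let $y$ be the answer.
> 2. Run $\mathcal A(\mathcal H,\epsilon/2)$, clocked and padded. Answer its queries as in the proof of Theorem 2.5, using $\mathsf{Decode}(\cdot,\cdot\,;z,y)$ in place of $\mathsf{Eval}$. Replace a malformed output by the zero circuit.

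**Proposition 3.6.** *$\mathsf{List}$ has $\mu$-pseudorandom queries. If $f\in\mathcal H$ satisfies $\Pr_\mu[f=g]\ge\epsilon$, then with oracle $g$ the output contains some $h$ with $\mathcal L_f(h)\le\epsilon/2$, except with probability $e^{-n}$.*

*Proof.* The first claim is Proposition 2.9.

For the second, consider one trial and fix the primes and the coins of $\mathcal A$. The queries that $\mathcal A$ would make to $f$ are then fixed, independently of $z$. By Proposition 3.5 and a union bound, the reference pair $(z,f(z))$ leads to correct answers for all of them, except with negligible probability.

The event $g(z)=f(z)$ has probability at least $\epsilon$, and is independent of the coins of $\mathcal A$. A trial therefore succeeds with probability at least $2\epsilon/3-\mathrm{negl}(n)\ge\epsilon/2$. The trials are independent. ∎

*Proof of Theorem 3.4.* Run $\mathsf{Test}(\mathsf{List})$. If it does not reject, estimate the loss of each returned hypothesis on $O(n/\epsilon^2)$ unused examples from $\mathcal S$, and output the best. These examples are independent of the hypotheses. So all estimates are within $\epsilon/4$, except with negligible probability. Lemma 3.2 gives privacy, and shows that an honest intermediary is rejected with negligible probability.

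Let $f$ minimize $\mathcal L_g$ over $\mathcal H$. If $\mathcal L_g(f)>1-\epsilon$, every hypothesis is correct.

Otherwise, apply Proposition 3.6 to every learning round. Except with negligible probability, each would return a hypothesis of loss at most $\mathcal L_g(f)+\epsilon/2$ under true answers. By Lemma 3.2, unless the learner rejects, one such round did receive true answers. The selected hypothesis then has loss at most $\mathcal L_g(f)+\epsilon$. ∎

## 4 Limits of General Compilers

A *monitor* examines each query before it is answered, and may end the interaction. Its decisions depend only on the queries. The monitors below use no assumptions, and work against computationally unbounded clients.

### 4.1 Finite Fields

**Theorem 4.1.** *Let $\mathbb F$ be a finite field, $2\le D\le n/4$, $r=\lfloor n/(2D)\rfloor$ and $m\le r^{D-1}$. There is a monitor for $m$ queries, running in time $\mathrm{poly}(m,n,\log|\mathbb F|)$, such that:*

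1. *It accepts independent uniform queries except with probability $mD2^{-r}$.*
2. *If $f$ is a uniformly random polynomial of degree at most $D$, then given any client's view, $f(u)$ is uniform for every unanswered point $u$.*

*Proof.* Let $k\le D-1$ be least with $r^k\ge m$. Take $k$ disjoint blocks of $2r$ coordinates, and define $v(x)=x^{(1)}\otimes\dots\otimes x^{(k)}$. This vector has length $(2r)^k\le(rm)^2$. The monitor stops when $v(x)$ lies in the span of the earlier such vectors.

For (1), we show by induction on $k$ that $\Pr[v(x)\in V]\le k2^{-r}$ whenever $\dim V<r^k$. For $k=0$ we have $v(x)=1$ and $V=0$.

For $k\ge1$ and $a\in\mathbb F^{2r}$, let $V_a=\{T:a\otimes T\in V\}$. Call $a$ *bad* if $\dim V_a\ge r^{k-1}$. Any $r$ linearly independent bad vectors would give a direct sum $\bigoplus_i a_i\otimes V_{a_i}\subseteq V$ of dimension at least $r^k$. So the bad vectors span fewer than $r$ dimensions, and $x^{(1)}$ is bad with probability at most $2^{-r}$. Otherwise the induction hypothesis applies to $V_{x^{(1)}}$. A union bound over the queries gives (1).

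For (2), let $x_1,x_2,\dots$ be the answered points. The monitor ensures that evaluations at these points are linearly independent on polynomials of degree at most $D-1$.

Suppose that $P(u)=\sum_iw_iP(x_i)$ for all $P$ of degree at most $D$. Take $P=(X_j-u_j)P'$, with $P'$ ranging over polynomials of degree at most $D-1$. Independence gives $w_i(x_{ij}-u_j)=0$ for all $i$ and $j$. As $u\ne x_i$, every $w_i$ vanishes, which is impossible for $P=1$.

Given the view, $f$ is uniform in the affine space of polynomials consistent with the answers. We have shown that evaluation at $u$ is not constant on this space, so $f(u)$ is uniform. ∎

### 4.2 Noisy Answers

Let $\mu$ be uniform on $\{-B,\dots,B\}^n$, where $1\le B\le2^{\mathrm{poly}(n)}$. Put $\sigma_0=2^n(nB)^D$ and $\sigma=2^n\sigma_0$. Let $G$ be an order-$D$ tensor of independent standard Gaussians, and define

$$f(x)=\big\langle\lfloor\sigma G\rceil,\,x^{\otimes D}\big\rangle .$$

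Except with negligible probability, $f\in\mathcal P(n,D,L)$ with $L=O(n+D\log(nB))$.

The *noisy oracle* adds independent Gaussian noise of standard deviation $\sigma_0$, and rounds to an integer. At any $x\ne0$, this noise is at most about $2^{-n}$ times the typical size of $f(x)$. In particular, one direct query almost always reveals the sign of $f(x)$.

**Theorem 4.2.** *Fix a nonzero $u$ in the support of $\mu$, and let $m\le n^{D/4}/2$. There is an efficient monitor that accepts $m$ independent samples of $\mu$ except with probability $m^2e^{-\Omega(\sqrt n)}$. Under this monitor, no client making $m$ queries to the noisy oracle predicts the sign of $f(u)$ with probability above*

$$\tfrac12+\sqrt{2m}\,n^{-D/4}+(m+1)2^{-n}.$$

*Proof.* The monitor stops at a query that is zero, or whose cosine with $u$ or with an earlier query exceeds $n^{-1/4}$ in absolute value. For a unit vector $a$ and $x\sim\mu$, Hoeffding's inequality gives $|\langle a,x\rangle|\le Bn^{1/4}/2$ and $\|x\|_2\ge B\sqrt n/2$, except with probability $e^{-\Omega(\sqrt n)}$. This proves the first claim. The monitor also stops at any query outside the support of $\mu$.

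On that support, $f(x)$ differs from $\sigma\langle G,x^{\otimes D}\rangle$ by at most $(nB)^D/2$. Substituting the latter for $f(x)$ changes each noisy answer by at most $2^{-n}$ in statistical distance. After this substitution, we only help the client by revealing $\langle G,x^{\otimes D}\rangle$ exactly.

Let $Z=\langle G,u^{\otimes D}\rangle/\|u\|_2^D$, a standard Gaussian. Its sign is that of $f(u)$, except with probability $2^{-n}$.

Normalize the tensors $x_i^{\otimes D}$ of the answered queries, and $u^{\otimes D}$, to unit length. Their pairwise inner products are at most $n^{-D/4}$ in absolute value. So the Gram matrix of the queries has eigenvalues at least $1/2$. The projection of the normalized $u^{\otimes D}$ onto their span thus has squared length at most $\gamma=2mn^{-D/2}\le1/2$.

Given the view, the component of $G$ orthogonal to this span is still standard Gaussian. Hence $Z$ is conditionally Gaussian with variance at least $1-\gamma$. By the law of total variance, its conditional mean has second moment at most $\gamma$. The advantage in predicting its sign is therefore at most $\sqrt{\gamma/(2\pi(1-\gamma))}\le\sqrt\gamma$. ∎

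**Corollary 4.3.** *Let $D\to\infty$ with $D\le\sqrt n$, and fix a nonzero input $u$. In the setting of Theorem 4.1, no p.p.t. algorithm with pseudorandom queries predicts $f(u)$ with non-negligible advantage over guessing. In the setting of Theorem 4.2, the same holds for the sign of $f(u)$.*

*Proof.* Every polynomial $m$ meets the bounds of both theorems. Until the monitor stops, the answers can be generated efficiently, up to negligible error. In the first setting they are independent and uniform. In the second they are jointly Gaussian with covariances $\sigma^2\langle x,x'\rangle^D$, before noise and rounding.

By Definition 2.4, the algorithm therefore passes the monitor and avoids querying $u$, except with negligible probability. The two theorems now apply. ∎

### 4.3 What Remains Open

Some input precision is also necessary. The polynomial $\prod_j\prod_{a=1}^{B-1}(X_j-a)$ has degree $n(B-1)$ and vanishes on all of $\{0,\dots,B-1\}^n$ except the origin. So $B$ must grow with the degree.

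These limits concern compilers for all polynomials, and leave room for covert learners of particular classes. We do not know whether Theorem 3.4 holds with $O(\log n)$ bits per coordinate, or whether NTRU can be replaced by LWE.
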